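# Characterizing Deterministic Discrete Probability Flow Through Perfect Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow of a continuous diffusion model turns each seed into one sample. The discrete probability flow of Zhang, Yin, Li and Xie reduces the uncertainty of the sample given the seed, but in general does not remove it. We ask for which binary data this uncertainty is exactly zero. We first show that the sampler must then be the nearest-neighbor decoder, and that each of its basins is a matroid. We then classify all such distributions in which no two data points differ in a single bit. They are exactly the uniform distributions on products of perfect codes and one exceptional family in dimension 24, the unions of two extended Golay codes of opposite parity. For linear data the classification needs no separation assumption.

## 1 Introduction

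A continuous diffusion model can be sampled by an ordinary differential equation, so that the seed determines the output [14]. Discrete diffusion models [3] are sampled by Markov chains. Zhang et al. [18] cancelled the mutual flow between neighboring states to obtain the *discrete probability flow* (DPF). They measured its uncertainty by a conditional standard deviation (CSD), which is much smaller in their experiments than for the usual reverse process.

They set exact determinism aside, because a map between finite sets cannot split mass. However, a sampler runs from noise to data, and in that direction mass may only need to merge. For the uniform distribution on $\{000,111\}$, the DPF jumps at random times but always returns the majority bit of the seed, repeated three times. For $\{00,11\}$ its output is random. This raises a question: **for which data is the CSD equal to zero?**

We study this question for binary states and make three contributions. First, we give an exact criterion, which does not depend on the time horizon. Second, we show that perfect codes satisfy it, as does a 24-dimensional family that we call *twin Golay codes*. Third, we prove that when no two data points are adjacent, products of these codes are the only solutions, in every dimension. This is our main result, Proposition 5. It assumes no linearity or symmetry of the data.

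All proofs are in the Appendix.

## 2 Background on Discrete Probability Flow and Perfect Codes

### 2.1 Discrete probability flow

Let $E=\{1,\dots,K\}$ and $V=\mathbb F_2^K$, with Hamming distance $d$. We identify vectors with subsets of $E$, so $x+i$ is $x$ with bit $i$ flipped. Let $\mu$ be the data distribution and $C$ its support, which we call a code. The forward generator of [18] is $-L$, where $Lu(x)=\sum_i(u(x)-u(x+i))$. Its marginals are

$$P_t(x)=\Big(\frac{1+e^{-2t}}2\Big)^K W_x(\tanh t),\qquad W_x(z)=\sum_{c\in C}\mu(c)\,z^{d(x,c)}.\tag{1}$$

The DPF is the Markov chain $\hat X_t$ with initial law $\mu$ that jumps from $x$ to a neighbor $y$ at rate

$$Q_t(x,y)=\frac{\mathrm{ReLU}(P_t(x)-P_t(y))}{P_t(x)}.\tag{2}$$

Its law at time $t$ is $P_t$ [18, Proposition 5]. The rates are at most 1 and decay exponentially. The chain therefore makes finitely many jumps, and $\hat X_\infty$ exists and is uniform. The sampler is the exact time reversal of this chain.

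### 2.2 Sampling certainty

For a horizon $T\in(0,\infty]$, the uncertainty of the sampler is

$$CSD_{0,T}=\mathbb E\big[\mathrm{Var}(\hat X_0\mid\hat X_T)^{1/2}\big],$$

with the variance summed over coordinates. It vanishes exactly when the sample $\hat X_0$ is a function of the seed $\hat X_T$.

### 2.3 Perfect codes

A code is *perfect* of radius $\rho\le K$ if the balls of radius $\rho$ around its words partition $V$. A single point and the whole cube are trivial examples. The other binary perfect codes have the parameters in the first three rows below [15, 16]. The last row is introduced in Section 3.2.

| Code | Length $K$ | Size | Largest distance to the code |
|---|---|---|---|
| Repetition | $2r+1$ | $2$ | $r$ |
| Hamming type, possibly nonlinear | $2^m-1$ | $2^{K-m}$ | $1$ |
| Golay | $23$ | $2^{12}$ | $3$ |
| Twin Golay (not perfect) | $24$ | $2^{13}$ | $3$ |

Products of codes are Cartesian products over a partition of the coordinates.

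## 3 Deterministic discrete probability flow

### 3.1 A deterministic sampler is a nearest-neighbor decoder

The *depth* of $x$ is $\delta(x)=d(x,C)$. A *boundary edge* is an edge whose ends have equal depth. We call $C$ *tie-free* if every $x$ has a unique nearest word $\pi(x)\in C$.

For a tie-free code, neighbors of different depths have the same nearest word. Neighbors of equal depth have different nearest words, by parity. The boundary edges are thus exactly the edges between different *basins* $\pi^{-1}(c)$. It also follows that a point of depth $k$ has exactly $k$ neighbors of depth $k-1$, namely those closer to its nearest word.

We count the words that miss being nearest by one step:

$$\phi(x)=\#\{c\in C: d(x,c)=\delta(x)+1\}.$$

We call $C$ *balanced* if it is tie-free and $\phi(x)=\phi(y)$ on every boundary edge $xy$.

**Proposition 1.** *Fix $T\in(0,\infty]$. Then $CSD_{0,T}=0$ if and only if $C$ is tie-free and $W_x=W_y$ on every boundary edge $xy$. In that case $\mu$ is uniform, $|C|$ is a power of two, $C$ is balanced, and $\hat X_0=\pi(\hat X_T)$.*

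The criterion does not involve $T$, so we simply call such a DPF *deterministic*. Every seed then goes to its nearest data point. The sampler is therefore a Monge optimal map from $P_T$ to $\mu$ for the cost $d$, at every horizon including $T=\infty$.

### 3.2 Data with zero uncertainty

Take any two perfect codes of length 23 and radius 3. Append a bit to each word of the first to make its weight even, and to each word of the second to make its weight odd. Write $\mathcal G_0$ and $\mathcal G_1$ for the resulting codes. We call $\mathcal G_0\cup\mathcal G_1$ a *twin Golay code*. No relation between the two halves is required.

**Proposition 2.** *If $\mu$ is uniform on a product of perfect codes and twin Golay codes, then its DPF is deterministic.*

For example, the linear extended Golay code together with a coset of minimum weight 3 is a linear twin Golay code $\mathcal T$, with parameters $[24,13,3]$. It is not a product of perfect codes. Each of its words has exactly one other word at distance 3 and none closer. A product of perfect codes with this property and total radius 3 has length at most 8.

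## 4 Classification of deterministic flows

### 4.1 Basins are matroids

The matroid terminology is recalled in Appendix B.

**Proposition 3.** *Let $C$ be tie-free and $c\in C$. The sets $F$ with $\pi(c+F)=c$ are the independent sets of a matroid $M_c$ on $E$. Call $B\subseteq E$ a block at $c$ if $c+B\in C$, $|B|=2r+1$, and $B$ contains an independent $r$-set.*

*(a) If $F$ is independent and $F+i$ is dependent, then $\pi(c+F+i)=c+B$ for a block $B$ with $i\in B\subseteq\mathrm{cl}\,F$ and $|B\cap F|=r$. The circuit in $F+i$ is $(B\cap F)+i$.*

*(b) A block $B$ at $c$ is also a block at $c'=c+B$, and*

$$M_c|B=M_{c'}|B=U_{r,2r+1},\qquad M_c/B=M_{c'}/B.$$

*For each independent set $G$ of this contraction, all points $c+G+R$ and $c'+G+R$, with $R$ an $r$-subset of $B$, are connected by boundary edges.*

We call $C$ *separated* if no two of its words are adjacent. For a tie-free code this says that no $M_c$ has a loop.

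**Proposition 4.** *Let $C$ be balanced and separated.*

*(a) If $X$ is a flat of $M_c$, then $C\cap(c+2^X)$ is a balanced, separated code in the subcube $c+2^X$. Its matroid at $c$ is $M_c|X$.*

*(b) All $M_c$ have the same rank and the same components, and $C$ is the product of its restrictions to these components.*

### 4.2 The main result

**Proposition 5.** *Let $\mu$ be a distribution on $\{0,1\}^K$ with separated support $C$. The following are equivalent.*

1. *$CSD_{0,T}=0$ for some, equivalently every, $T\in(0,\infty]$.*
2. *$\mu$ is uniform on $C$, and $C$ is balanced.*
3. *$\mu$ is uniform on $C$, and $C$ is a product of perfect codes and twin Golay codes.*

Thus, for uniform data on a separated tie-free code, matching the two lowest-order terms of $W_x$ across boundary edges forces all terms to match. If the data points are at mutual distance at least 4, a deterministic sampler consists only of constant bits, majority votes and Golay decoders.

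**Proposition 6.** *The uniform distribution on a binary linear code has a deterministic DPF if and only if the code is, up to a permutation of coordinates, a direct sum of copies of $\{0\}$, $\mathbb F_2$, repetition codes of odd length, Hamming codes, the $[23,12,7]$ Golay code, and $\mathcal T$.*

## 5 Related Work

The DPF and the CSD come from [18]. Yuan et al. [17] study the error-correcting effect of the mutual flow that the DPF removes. Gourevitch et al. [7] note the same obstruction to splitting mass, and construct a different sampler whose only randomness is its initial condition. For continuous flows with finite data, Pierret et al. [13] and Bozorgnia [2] compare basins with optimal transport cells. Höppe et al. [8] identify basins with Voronoi cones under reflection symmetry. We know of no earlier description of the data for which the DPF is deterministic.

Binary perfect codes were classified by van Lint [16] and Tietäväinen [15], building on Lloyd [9], and we use their theorem. Step 4 of our main proof adapts their method of comparing the arithmetic of eigenvalues with their spread. Proposition 2 rests on the complete regularity of perfect and extended perfect codes, which is classical [4]. Unions of two extended perfect codes of radius one occur among the nearly perfect covering codes of [1]. Twin Golay codes are the radius-three analogue, and we claim no novelty for that construction.

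Describing all tie-free codes was posed as a prize problem in [11]. Proposition 3 applies to all of them, while Proposition 5 classifies the balanced, separated ones. Balance is a real restriction. Take the perfect radius-two code of [5] with sixteen binary symbols and one 8-ary symbol. Replace the last symbol by all 7-bit words having it as their Hamming syndrome. The result is tie-free and separated. By formula (3) below, $\phi$ takes both values 7 and 8 on bases of one matroid, so the code is not balanced.

## 6 Discussion

We have determined when the DPF has zero uncertainty, for separated binary data and for all linear binary data. The results concern exact scores and continuous time.

Nonlinear data with adjacent points are covered by Propositions 1 and 3, but we do not classify them. The product description fails there. Take an extended Hamming code of length 8 together with an odd coset of a different one. The argument of Proposition 2 shows that its DPF is deterministic. It is invariant under no single bit flip, whereas a product of perfect codes with length 8 and total radius 1 has a free coordinate. Classifying such codes, and treating more than two states per coordinate, remain open.

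# Appendix

## A Overview of the Argument

The classification is an induction on $K$. Proposition 4 reduces it to connected matroids whose proper flats are already known. We show that $\phi$ takes a single value $\phi_*$ on all hyperplanes. If $\phi_*\ge2$, only two shapes are possible, and an eigenvalue argument excludes both. The value $\phi_*=0$ gives perfect codes, and $\phi_*=1$ gives twin Golay codes.

## B Definitions and Theorems Used in this Appendix

**Matroids** [12]. A nonempty family of subsets of $E$, closed under taking subsets, is the family of independent sets of a matroid exactly when adding one element to an independent set creates at most one *circuit* (minimal dependent set). We write $D(i,F)$ for the circuit created by adding $i$ to $F$.

A *flat* is a set equal to its closure $\mathrm{cl}$, and a *hyperplane* is a maximal proper flat. In a loopless matroid the rank-one flats are the *parallel classes*, and no element lies in every hyperplane. The uniform matroid $U_{r,n}$ has $n$ elements, and its independent sets are those of size at most $r$.

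A set $X$ is a union of *components* exactly when $\mathrm{rk}\,X+\mathrm{rk}(E\setminus X)=\mathrm{rk}\,E$. For any fixed basis $F$, this holds exactly when no $D(i,F)$ meets both $X$ and its complement. A matroid is *connected* if it has one component. The components of a flat are those of the restriction to it, and they are flats when there are no loops. We call a one-element component *trivial*.

**Theorem 1** ([15, 16]; see [10, Chapters 6 and 20]). *A binary perfect code with $0<\rho<K$ has $K=2\rho+1$, or $\rho=1$ and $K=2^m-1$, or $(K,\rho)=(23,3)$. Up to equivalence, the linear ones are the repetition, Hamming and Golay codes.*

**Theorem 2** (a case of the full rank of inclusion matrices [6]). *Let $r\ge1$, and let $u$ be a real function on the $(r-1)$-subsets of a $(2r+1)$-set. If $\sum_{j\in R}u(R-j)$ is the same for all $r$-subsets $R$, then $u$ is constant.*

## C Proofs

### C.1 Proof of Proposition 1

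By (2), the expected number of jumps across an edge $xy$ before time $T$ is $\int_0^T|P_t(x)-P_t(y)|\,dt$. By (1), this vanishes exactly when $W_x=W_y$. If the stated condition holds, the chain never changes basin, so $\hat X_0=\pi(\hat X_T)$.

Conversely, suppose $\hat X_0=f(\hat X_T)$ almost surely. Given its history up to a time $t<T$, the chain stays put until $T$ with positive probability. Hence $\hat X_0=f(\hat X_t)$ almost surely, for each $t<T$. It follows that $f(c)=c$ on $C$, and that the chain never crosses an edge with $f(x)\ne f(y)$ before $T$. On such an edge $W_x=W_y$, and in particular $\delta(x)=\delta(y)$.

Let $c$ be any nearest word to $x$. Depth strictly decreases along a shortest path from $x$ to $c$. So $f$ is constant on this path, and $f(x)=c$. Thus $C$ is tie-free, $f=\pi$, and $W_x=W_y$ on all boundary edges.

The lowest coefficients give $\mu(\pi(x))=\mu(\pi(y))$ on boundary edges. Since the cube is connected, $\mu$ is uniform. The next coefficients give $\phi(x)=\phi(y)$. Finally, the first paragraph with $T=\infty$ gives $1/|C|=|\pi^{-1}(c)|/2^K$, so $|C|$ divides $2^K$. ∎

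### C.2 Proof of Proposition 2

For a product distribution, the rate (2) depends only on the factor in which the jump occurs. The factors therefore evolve as independent DPFs, and the product is deterministic exactly when each factor is.

Let $C$ be perfect of radius $\rho$. It is tie-free. A point of depth $k$ has $k$ neighbors of depth $k-1$, and its other neighbors have depth $\min(k+1,\rho)$. So $L$ preserves the space of functions of $\delta$. This space contains $\mu$, hence $P_t$, and Proposition 1 applies.

Let $C=\mathcal G_0\cup\mathcal G_1$, and put $\delta_a=d(\cdot,\mathcal G_a)$. Each $\mathcal G_a$ has minimum distance 8, and $\delta_a\le4$. If $\delta_a(x)=k\le3$, then $k$ neighbors of $x$ have $\delta_a=k-1$ and the others have $\delta_a=k+1$. If $\delta_a(x)=4$, all neighbors have $\delta_a=3$, by parity. Therefore

$$P_t(x)=f_t(\delta_0(x))+f_t(\delta_1(x)),$$

with the same function $f_t$ in both terms.

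The numbers $\delta_0(x)$ and $\delta_1(x)$ have opposite parity. Their minimum is thus at most 3 and is attained by a single word, so $C$ is tie-free. Both numbers change by one along any edge. Along a boundary edge of depth $k$, the pair must therefore switch between $(k,k+1)$ and $(k+1,k)$. This leaves $P_t$ unchanged. ∎

### C.3 Proof of Proposition 3

A step towards the nearest word stays in its basin, so the family is closed under taking subsets.

Suppose $F$ is independent and $F+i$ is not. Put $y=c+F+i$ and $\pi(y)=c+B$. The edge from $c+F$ to $y$ is a boundary edge, so

$$d(y,c+B)=|F|,\qquad d(c+F,c+B)=|F|+1.$$

Hence $i\in B$ and $|B|=2r+1$, where $r=|B\cap F|$. So $B$ is a block. The set $D=(B\cap F)+i$ is dependent, since $c+D$ is closer to $c+B$ than to $c$.

For $j\in B\cap F$, the point $y+j$ is farther from $\pi(y)$ than $y$ is. Its depth is therefore at least $|F|$, which is its distance to $c$. So $F+i-j$ is independent. Thus $D$ is the only circuit in $F+i$, and $M_c$ is a matroid.

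Now let $B$ be any block at $c$, let $c'=c+B$, and fix $G\subseteq E\setminus B$. The points $c+G+R$ and $c'+G+R$, over all $r$-subsets $R$ of $B$, form the two middle layers of the subcube $c+G+2^B$. These layers induce a connected graph. Call a point of the first layer *good* if its nearest word is $c$, and a point of the second layer good if its nearest word is $c'$.

Let $x$ be good in the first layer, and let $y$ be a neighbor in the second. Then $d(y,c')=\delta(x)<d(y,c)$, so $\pi(y)\ne c$. Hence $xy$ is a boundary edge, $\delta(y)=d(y,c')$, and $y$ is good. By symmetry, either all points of both layers are good or none is.

For $G=\emptyset$, this shows that every $r$-subset of $B$ is independent in both matroids. Every $(r+1)$-subset is dependent, since it leads closer to the other word. For general $G$, it shows that the contractions agree and supplies the required boundary edges. This proves (b). It also gives $B\subseteq\mathrm{cl}\,F$ in (a). ∎

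*Remarks.* For independent $F$, write $\phi_c(F)=\phi(c+F)$. We omit $c$ when it is fixed. If the word $c+B$ is at distance $|F|+1$ from $c+F$, then $B$ is a block with $|B\cap F|=r$. By (b), $\pi(c+F+i)=c+B$ for each of the $r+1$ elements $i\in B\setminus F$. By (a), these sets $B\setminus F$ partition $\mathrm{cl}\,F\setminus F$. Hence

$$\phi(F)=\sum_{i\in\mathrm{cl}F\setminus F}\frac1{|D(i,F)|}.\tag{3}$$

The term of $i$ appears in $\phi(F-j)$ for exactly $|F|+1-|D(i,F)|$ elements $j\in F$. Therefore

$$(|F|+1)\,\phi(F)=\sum_{j\in F}\phi(F-j)+|\mathrm{cl}\,F|-|F|.\tag{4}$$

Two bases of a flat are linked by exchanges $F\to F+i-j$. Both $c+F$ and $c+F+i-j$ are joined to $c+F+i$ by boundary edges. So if $C$ is balanced, $\phi(F)$ depends only on the flat $X=\mathrm{cl}\,F$, and we write it as $\phi(X)$. By (3), this function of flats is nondecreasing and additive over components.

### C.4 Proof of Proposition 4

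(a) Let $\Sigma=c+2^X$. Let $C_X$ be the set of words $b\in\Sigma$ for which $X$ is a flat of $M_b$. It contains $c$.

Suppose $x\in\Sigma$, $\pi(x)=b\in C_X$ and $i\in X$. By Proposition 3(a), $\pi(x+i)$ is either $b$ or $b+B$ for a block $B\subseteq X$. In the second case $M_b/B=M_{b+B}/B$, so $X$ is also a flat of $M_{b+B}$. Since $\Sigma$ is connected, $\pi(\Sigma)\subseteq C_X$. The restricted code thus has the same $\pi$ and $\delta$ on $\Sigma$, and its matroids are the $M_b|X$. By (3) it has the same $\phi$.

(b) By Proposition 3(a), any two words are linked by a chain of blocks. It suffices to compare $c$ with $c'=c+B$. Let $X$ be a union of components of $M_c$. The block $B$ is connected, so after passing to the complement we may assume $B\subseteq X$. Then $X$ is a flat of both matroids, and $M_c/X=M_{c'}/X$.

Choose a basis $F$ of $M_c$ containing $r$ elements of $B$. By Proposition 3(b), it is also a basis of $M_{c'}$, and $F\cap X$ spans $X$ in both matroids. Balance gives

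$$\phi_c(F)=\phi_{c'}(F),\qquad\phi_c(F\cap X)=\phi_{c'}(F\cap X).\tag{5}$$

Subtracting and using (3), we get

$$\sum_{i\notin X\cup F}\frac1{|D_c(i,F)|}=\sum_{i\notin X\cup F}\frac1{|D_{c'}(i,F)|}.$$

For each such $i$, equality of the contractions gives $D_{c'}(i,F)\setminus X=D_c(i,F)$. The two sums can therefore agree only if each of these circuits $D_{c'}(i,F)$ avoids $X$. For $i\in X\setminus F$, the circuit $D_{c'}(i,F)$ lies in $X$. Hence $X$ is a union of components of $M_{c'}$. By symmetry the components coincide.

Flipping bit $i$ now changes $\pi$ only inside the component of $i$. So $\pi$ acts separately on the components, and its image $C$ is a product. ∎

### C.5 Proof of Proposition 5

Propositions 1 and 2 give $1\Rightarrow2$ and $3\Rightarrow1$. By Proposition 4, the implication $2\Rightarrow3$ follows from the next statement.

**Claim.** *Let $C$ be balanced and separated, with connected matroids. Then either $C$ is perfect and each $M_c$ is in rows 1–4 below, or $C$ is a twin Golay code and each $M_c$ is in row 5.*

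| Row | Matroid $X$ | $\phi(X)$ | $\phi$ of each hyperplane of $X$ | Gain $w(X)$ |
|---|---|---|---|---|
| 1 | $U_{1,1}$ | 0 | 0 | 0 |
| 2 | $U_{r,2r+1}$, $r\ge1$ | 1 | 0 | 1 |
| 3 | $U_{1,g}$, $g=2^m-1\ge7$ | $(g-1)/2$ | 0 | $(g-1)/2$ |
| 4 | $U_{3,23}$ | 5 | 0 | 5 |
| 5 | twin matroid | 6 | 1 | 5 |

A *twin matroid* has rank 3 and 24 elements. One parallel class is a triple and the others are singletons. Each rank-two flat is either the triple plus one element or a copy of $U_{2,5}$.

The *gain* is the difference of the two preceding columns. We will use two features of the table. The value $\phi(X)$ determines the row. Also, every component of a hyperplane of $X$ has smaller gain than $X$.

We prove the Claim by induction on $K$. For $K=1$, the code is a single point. Let $K\ge2$, and let $\rho$ be the common rank, so $0<\rho<K$. By Proposition 4(a) and induction, every component of a proper flat of any $M_c$ is in the table.

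**Step 1: $\phi$ is constant on hyperplanes.** By (5), $\phi(E)$ does not depend on $c$. By (4), every basis $F$ of $M=M_c$ satisfies

$$\sum_{j\in F}\phi(F-j)=(\rho+1)\phi(E)-K+\rho=:\rho\,\phi_*.\tag{6}$$

Take $i\notin F$, let $B$ be the block from Proposition 3(a), and put $G=F\setminus B$. For every $r$-subset $R$ of $B$, the set $G+R$ is a basis. For $j\in G$, the flat $\mathrm{cl}(G-j+R)$ does not depend on $R$. By (6), neither does $\sum_{j\in R}\phi(G+R-j)$.

Theorem 2 now shows that $\phi(F-j)$ is the same for all $j\in D(i,F)-i$. Since $M$ is connected, it is the same for all $j\in F$. So every hyperplane of every $M_c$ has $\phi=\phi_*$, a nonnegative integer.

**Step 2: a hyperplane with two nontrivial components.** Suppose a hyperplane $Y$ of $M$ has nontrivial components $X_1\neq X_2$, with gains $0<w_1\le w_2$. We show that there is $g=2^m-1\ge3$ such that every proper flat of rank $k$ has $gk$ elements.

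In $Y$, replace each of $X_1,X_2$ by one of its hyperplanes. This gives a flat $Z$ of rank $\rho-3$. Among the flats containing $Z$, call those of rank $\rho-2$ *points* and those of rank $\rho-1$ *lines*. Two points lie on a unique line, and the sets $p\setminus Z$, over all points $p$, partition $E\setminus Z$.

A point $p$ has exactly one component $X_p$ not contained in $Z$. The set $X_p\cap Z$ is a hyperplane of $X_p$ and a union of components of $Z$. The gain of $p$ is defined as $w(X_p)=\phi(p)-\phi(Z)$. The line $Y$ has exactly two points $p_1,p_2$, with gains $w_1,w_2$.

By Step 1, every line $\Lambda$ has $\phi(\Lambda)-\phi(Z)=w_1+w_2$. The table leaves three kinds of line.

- *Thin.* Two components of $\Lambda$ are not contained in $Z$. Then $\Lambda$ has exactly two points $p,p'$, and these components are $X_p$ and $X_{p'}$. They are disjoint, and their gains add up to $w_1+w_2$.
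- *Null.* Only one component $X$ is not contained in $Z$, and either $X$ is uniform or $X$ is a twin matroid meeting $Z$ in its triple. Then all points of $\Lambda$ have gain 0.
- *Exceptional.* Only one component $X$ is not contained in $Z$, and it is a twin matroid meeting $Z$ in one element. Then $w_1+w_2=6$ and all points of $\Lambda$ have gain 1. Their sets $X_p$ have union $X$, and exactly one of these sets is a triple.

Connectivity of $M$ rules out the following configuration.

> (†) All points but one, $p$, lie on a line $\Lambda$, and $\Lambda$ has a component $X$ disjoint from $X_p$.

Indeed, in that case $E\setminus X=(\Lambda\setminus X)\cup X_p$, and $\Lambda\setminus X$ contains the hyperplane $X_p\cap Z$ of $X_p$. So $\mathrm{rk}(E\setminus X)\le(\rho-1-\mathrm{rk}\,X)+1$, and $X$ disconnects $M$.

Suppose first that $(w_1,w_2)=(1,5)$. Every line through $p_2$ is then thin, so all other points have gain 1. Every line missing $p_2$ is therefore exceptional, and contains exactly one point whose $X_p$ is a triple. Two such points would lie on a line missing $p_2$, so there is only one, say $p_0$. The line through any two points other than $p_2$ contains $p_0$. Hence all points other than $p_2$ lie on one line. The twin component of this line is the union of their sets $X_p$, each of which is disjoint from $X_{p_2}$. This is (†), a contradiction.

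So no line through $p_1$ or $p_2$ is exceptional or null. Joining any third point to $p_1$ and to $p_2$ shows that its gain equals both $w_2$ and $w_1$. A third point exists because $Y\ne E$. Thus all points have the same gain $w>0$. All lines are then thin, and the sets $X_p$ are pairwise disjoint. By (†), there are at least four points.

Let $X_0$ be a component of $Z$. It meets at most one $X_p$, so we can choose three points whose sets $X_p$ avoid it. Take a basis of $Z$, delete one of its elements in $X_0$, and add one element of $p\setminus Z$ for each of the three points. The points are not collinear, so we obtain an independent set of size $\rho-1$. Formula (3) for this set gives

$$\phi(Z)+2w=\phi_*\ge\phi(Z)-w(X_0)+3w.$$

Hence $w(X_0)\ge w$.

Components of $X_p\cap Z$ would have gain less than $w$, so $X_p\cap Z$ is empty. Each $X_p$ is therefore a parallel class of size $g=2w+1$, and the table gives $g=2^m-1\ge3$. The inequality also shows that $Y$ has no trivial component. Repeating the argument with $X_1$ and each other component of $Y$, we find that every parallel class of $M$ has size $g$.

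Each matroid of rank at least 2 in the table has a singleton class. So all components of proper flats are parallel classes, and a proper flat of rank $k$ has $gk$ elements.

**Step 3: the possible shapes when $\phi_*\ge2$.** Suppose $\phi_*\ge2$ and Step 2 does not apply to $M$. Every hyperplane then has exactly one nontrivial component. These components all have $\phi=\phi_*$, so they lie in the same row, which is row 3, 4 or 5.

In rows 3 and 5, each hyperplane contains exactly one parallel class with more than one element. No element lies in all hyperplanes, so there are at least two such classes. They lie in no common hyperplane, which forces $\rho=2$. This excludes row 5. In row 3 it says that all parallel classes have the same size $g$.

In row 4, call the flats isomorphic to $U_{3,23}$ *Golay flats*. There are at least two, and no hyperplane contains two. Any two therefore span $M$, and their intersection has rank at most $6-\rho$. In particular $4\le\rho\le6$.

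Suppose $\rho\ge5$. Write a hyperplane as $X\cup I$, where $X$ is its Golay flat and $I$ consists of its $\rho-4$ trivial components. Take $e\notin X\cup I$ and a 2-subset $H\subset X$. Since $H\cup I$ is an independent flat, the Golay flat $X'$ in the hyperplane $\mathrm{cl}(H\cup I\cup\{e\})$ contains $e$ and exactly two elements of $H\cup I$.

- If $\rho=6$, distinct Golay flats are disjoint. So $X'\supset I$, and $X'$ is the same for every $e$. Then $E$ is the disjoint union of $X$ and $X'$, both of rank 3, and $M$ is disconnected.
- If $\rho=5$, distinct Golay flats share at most one element. So $X'\supset I\cup\{e\}$, and $X'$ does not depend on $H$. Yet it meets every 2-subset of $X$, a contradiction.

Hence $\rho=4$. Together with Step 2, this leaves two shapes when $\phi_*\ge2$. In both, all flats of rank $k<\rho$ have the same size $f_k$.

- **(A)** $\rho\ge2$, $K=gn$ with $n>\rho$, $f_k=gk$, and $g\equiv3\pmod4$. Here $\phi_*=(\rho-1)(g-1)/2$.
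- **(B)** $\rho=4$ and $(f_0,f_1,f_2,f_3)=(0,1,2,23)$. Here $\phi_*=5$.

Since $3\nmid5$, the pair $(\rho,\phi_*)$ determines the shape and the numbers $f_k$. They are therefore the same for all $c\in C$.

**Step 4: both shapes are impossible.** Put $b_k=K-f_k$ for $k<\rho$, and $b_\rho=0$. A point of $V$ of depth $k$ has $k$ neighbors of depth $k-1$ and $b_k$ of depth $k+1$. So $L$ preserves the space $\mathcal R$ of functions of depth. On the differences $v_k=u_k-u_{k+1}$, for $0\le k<\rho$, it acts by the tridiagonal matrix

$$(Jv)_k=(b_k+k+1)v_k-kv_{k-1}-b_{k+1}v_{k+1}.$$

This matrix is similar to a symmetric one with the same diagonal and with nonzero off-diagonal entries $\sqrt{kb_k}$. Its eigenvalues $\lambda_1<\dots<\lambda_\rho$ are therefore distinct. They are the nonzero eigenvalues of $L$ on $\mathcal R$, so they are positive even integers.

The off-diagonal part has a spectrum symmetric about zero, so its squared norm is at most $\sum_kkb_k$. Each $\lambda_k$ thus lies between the smallest diagonal entry minus $h$ and the largest plus $h$, where

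$$h=\sqrt{K\rho(\rho-1)/2}.\tag{7}$$

The leading minors of $J$ satisfy $\Delta_{k+1}=(b_k+k+1)\Delta_k-kb_k\Delta_{k-1}$. This gives $\Delta_{k+1}-(k+1)\Delta_k=b_0\cdots b_k$. Each $M_c$ has $n_k=b_0\cdots b_{k-1}/k!$ independent $k$-sets. Hence

$$\lambda_1\cdots\lambda_\rho=\rho!\sum_{k=0}^\rho n_k=\rho!\,\frac{2^K}{|C|}.\tag{8}$$

The last factor is an integer dividing $2^K$, so it is a power of two.

*Shape (B).* The odd part of (8) is 3. So three eigenvalues are distinct powers of two, and $\lambda_4\ge4\lambda_1$. The diagonal of $J$ is $(K+1,K+1,K+1,K-19)$. By (7),

$$3K-77\le5\sqrt{6K}.$$

The four hyperplanes spanned by triples of a basis each contain 20 further elements, and these elements are all distinct. So $K\ge84$, which violates the inequality.

*Shape (A).* We first show that $4\mid\lambda_k$. Complementing all bits acts as $(-1)^j$ on the eigenspace of $L$ with eigenvalue $2j$. It is therefore a polynomial in $L$, and it preserves $\mathcal R$. So the complemented code $C+E$ is a union of depth classes. The class of depth $k\ge1$ has $n_k|C|>|C|$ points, so $C+E=C$. Every function in $\mathcal R$ is then invariant under complementation, and $4\mid\lambda_k$.

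The leading minors of $(g+1)n\,\mathrm{Id}-J$ satisfy

$$\Delta'_{k+1}=(n-k-1+gk)\Delta'_k-gk(n-k)\Delta'_{k-1}.$$

By induction, $\Delta'_k=(n-1)\cdots(n-k)$. Since $4\mid g+1$, the product

$$(n-1)\cdots(n-\rho)=\prod_k\big((g+1)n-\lambda_k\big)$$

is divisible by $4^\rho$. Let $a$ be a factor on the left with the largest 2-adic valuation. Any other factor $a\pm s$ has valuation at most that of $s$. The other factors thus contribute at most the valuation of $(\rho-1)!$, which is at most $\rho-2$. So $2^{\rho+2}\mid a$, and

$$n>2^{\rho+2}.\tag{9}$$

The odd parts of the $\lambda_k$ cannot all be distinct. Otherwise their product would be at least $1\cdot3\cdots(2\rho-1)>\rho!$, contradicting (8). Hence $\lambda_\rho\ge2\lambda_1$.

The diagonal entries of $J$ lie between $g(n-\rho+1)+1$ and $gn+1$. So (7) gives $g(n-2\rho+2)<3h$. The left side is positive by (9). Squaring and using $g\ge3$, we obtain

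$$n\big(n-4(\rho-1)\big)\le(n-2\rho+2)^2<\tfrac32\,n\rho(\rho-1).$$

Thus $n<(\rho-1)(3\rho+8)/2<2^{\rho+2}$, contradicting (9).

It follows that $\phi_*\in\{0,1\}$.

**Step 5: $\phi_*=0$.** By (3), no hyperplane contains a circuit. So every $M_c$ is $U_{\rho,K}$, and all basins are balls of radius $\rho$. The code is perfect, and Theorem 1 gives rows 2–4.

**Step 6: $\phi_*=1$.** Here $\rho\ge2$, because $\phi(\emptyset)=0$. Equation (6) gives

$$K=(\rho+1)\,\phi(E).\tag{10}$$

Blocks have odd size, so $C$ has words of both parities. Let $C'$ be either parity class.

*Distinct words of $C'$ are at distance at least $2\rho+2$.* Suppose $c$ and $c+D$ are words, with $|D|=2m$ and $1\le m\le\rho$. Every $m$-subset of $D$ is dependent, since otherwise there would be a tie. So $X=\mathrm{cl}\,D$ is a proper flat, and $\phi(X)\le1$. By Proposition 4 and induction, $C\cap(c+2^X)$ is a product of single points and at most one repetition code of odd length. It cannot contain both $c$ and $c+D$.

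*Let $V'$ be the set of points whose distances to the words of $C'$ have the parity of $\rho$. Then every point of $V'$ is within $\rho$ of $C'$.* Call $x\in V'$ uncovered if $d(x,C')\ge\rho+2$. Depths never exceed $\rho$, so an uncovered point has its nearest word in the other class. By parity, its depth is at most $\rho-1$.

Suppose uncovered points exist. Choose one, $x$, of greatest depth $k$. Since $k<\rho$, it has a neighbor $y$ of depth $k+1$. All $K$ neighbors of $y$ lie in $V'$. The uncovered ones have depth $k$, so their number is between $1$ and $k+1\le\rho$.

On the other hand, $d(y,C')\ge\rho+1$. Each word of $C'$ at distance $\rho+1$ from $y$ covers exactly $\rho+1$ neighbors of $y$, and other words of $C'$ cover none. By the distance bound, no neighbor is covered twice. By (10), the number of uncovered neighbors is then divisible by $\rho+1$. This is a contradiction.

The two statements show that deleting the last coordinate turns $C'$ into a perfect code of length $K-1$ and radius $\rho\ge2$. By Theorem 1, either $K=\rho+1$, or $K=2\rho+2$, or $(K,\rho)=(24,3)$.

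In the first two cases, each parity class is a single word or a complementary pair. Every block at $c$ is then a fixed set $B$ or its complement. Every circuit lies in a block and $M_c$ is connected, so $E$ itself is a block. Then $M_c$ is uniform and $\phi_*=0$, a contradiction.

Hence $C$ is a twin Golay code, and $\phi(E)=6$ by (10). It remains to identify $M_c$. Its rank-two flats have $\phi=1$, so each is $U_{1,3}\oplus U_{1,1}$ or $U_{2,5}$. Its nontrivial parallel classes are therefore triples. By Proposition 3, they correspond to the words at distance 3 from $c$. By the two statements above, exactly one word of the other class is within distance 3 of $c$. Since $C$ is separated, that distance equals 3. So $M_c$ is a twin matroid, and the induction is complete. ∎

### C.6 Proof of Proposition 6

Sufficiency follows from Proposition 2. Conversely, each word of weight one in a linear code splits off a summand $\mathbb F_2$. What remains is separated, and its DPF is deterministic by the first paragraph of C.2. Proposition 5 writes it as a product. The factors are linear, since they are projections of a linear code. Theorem 1 identifies the perfect factors. In a linear twin Golay factor, the even words form the extended Golay code and the odd words form one of its cosets. That coset has minimum weight 1 or 3, and separation excludes 1. ∎
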